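# MEMORY REQUIRED FOR FINDING FLAT THIN LINES IN MULTIDIMENSIONAL NOISY DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A flat thin line (a layer between two parallel hyperplanes) of half-width $d\ge1$ and contrast $D$ is observed in standard Gaussian noise on the unit grid in a ball of radius $R$ in $\mathbb R^p$. A detector with $S$ bits of memory reads the data $k$ times. It may choose the reading order adaptively in the first pass, and it repeats that order in later passes. Let $q$ be the number of unknown parameters of the line, and put $\nu=(D^2d^2R^{p-2})^{-1}$. For fixed $p$ and $1\le\nu\le R/(d\log^2R)$ we find the least possible $kS$ up to powers of $\log R$. If $q\ge3$, it is $\nu^q$, whatever the order. If $q=2$, it is $\max(1,\nu^4d^2/R^2)$, while raster scanning requires $\nu^2$. Consequently, for $q\ge3$ the inertia functional of Katsevich and Ramm, applied to the upper half of the data, has the best sensitivity, up to logarithms, among all such detectors with polylogarithmic $kS$.

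## 1. INTRODUCTION

In this paper we determine how much memory it takes to detect a faint thin line from noisy values on a regular grid in $\mathbb R^p$, $p\ge2$. As in [13], a thin line is a layer between two close hypersurfaces. We work under three assumptions:

1) the grid has unit step, the window is a ball of large radius $R$, and the line is flat, with known half-width $d\ge1$ and known contrast $D>0$;
2) the errors are independent and standard normal;
3) the detector keeps $S$ bits and reads the window $k$ times. In the first pass it may use its memory to choose each new node. Later passes repeat the same order. Computation is free.

The first two assumptions favor the detector, so our lower bounds also hold for any wider class of lines and errors. We consider two variants of the problem.

*Variant A.* The middle plane of the line passes through the center of the window and has unknown orientation. This is the decision made in [13] at each position of the sliding window. There are $q=p-1$ unknown parameters. In this variant we assume $p\ge3$.

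*Variant B.* The middle plane may also be displaced from the center by up to $R/(4p)$. There are $q=p$ unknown parameters.

We measure the faintness of the line by
$$\nu:=\frac1{D^2d^2R^{p-2}}. \tag{1.1}$$

Katsevich and Ramm [13] select the nodes with the largest values and compute the least eigenvalue of their inertia matrix. They prove consistency for a fixed line as the grid is refined. Their detector can be run with $kS=O(\log^2R)$. We show that, when half of the nodes are selected and $D\le1$, it succeeds as soon as $\nu$ is small. With unlimited memory one can reach $\nu$ of order $R/d$, up to logarithms. One cannot go further, since the squared norm of the signal is of order $R/(\nu d)$.

Thus there is much room for improvement, and we find its cost. For $1\le\nu\le R/(d\log^2R)$, the least $kS$ that permits detection is as follows, up to powers of $\log R$ (Theorems 1 and 3).

| Case | Reading order | Least $kS$ |
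|---|---|---|
| $q\ge3$ | any prescribed order, or the best adaptive one | $\nu^q$ |
| $q=2$ | the best order, prescribed or adaptive | $\max(1,\nu^4d^2/R^2)$ |
| $q=2$ | raster | $\nu^2$ |

For $q\ge3$, detecting lines $\lambda$ times fainter than those at the level $\nu=1$ therefore costs $kS\approx\lambda^{2q}$. At the faint end of the range, a one-pass detector of lines with $d=1$ in Variant B needs nearly as many bits as there are nodes. For $q=2$, a well chosen order reaches $\nu\approx\sqrt{R/d}$ with polylogarithmic memory.

Detection thresholds without resource constraints were studied in [1]. Accumulating votes for a net of lines is the Hough transform [7], and a version with reduced memory was proposed in [15]. The closest work in image analysis is [12], which studies the detection of long planar edges when the number of pixels read is limited.

Lower bounds on memory or communication are known for sparse Gaussian means [4], [16], hidden correlations [6], tensor PCA and non-Gaussian components [8], and planted submatrices [10]. There the data are repeated samples, and the algorithm does not arrange their coordinates as it likes. Our Lemma 3 is an inequality of the kind used in [2] and [8]. Lemma 1 consists of standard facts about branching programs and communication protocols; see [17]. The geometric inequalities come from [5], [9] and [14].

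To our knowledge, two things are new here: 1) matching bounds that allow many passes and an arbitrary, even adaptive, order, with a change of behavior between $q=2$ and $q=3$; and 2) a multiscale information inequality (Theorem 2), in which fine components of the signal are paired with short intervals of the scan and coarse components with long ones.

Section 2 fixes the model. Section 3 describes three algorithms, and Section 4 justifies them. Section 5 proves the general inequality, and Section 6 applies it to thin lines. Section 7 discusses the scope of the results. Two geometric lemmas are proved in the Appendix.

## 2. SCANNING DETECTORS

Let $V:=\{x\in(\mathbb Z+\frac12)^p:|x|\le R\}$, $N:=|V|$ and $L:=\log R$. The data are
$$u(x)=s(x)+n(x),\qquad x\in V,$$
where the $n(x)$ are independent and standard normal. Under $P_0$ one has $s\equiv0$. Under $P_H$, where $H=(\theta,\tau)$ and $\theta\in S^{p-1}$, one has
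$$s=D\mathbf 1_U,\qquad U:=\{x\in V:|\langle x,\theta\rangle-\tau|\le d\}.$$
Here $\tau=0$ in Variant A and $|\tau|\le R/(4p)$ in Variant B.

Positive constants $c,C$ depend only on $p$ and may change from line to line. We assume that $R$ is sufficiently large in terms of $p$ and that $1\le d\le R/L$. The main range of parameters is
$$1\le\nu\le R/(dL^2). \tag{2.1}$$
It implies $D\le1$.

Consider a layer of half-width $r\ge1$, and the coordinate axis closest to its normal. Each grid line parallel to this axis has between $r$ and $Cr$ nodes in the layer. Hence the layer contains at most $CrR^{p-1}$ nodes of $V$, and $|U|\ge cdR^{p-1}$. Likewise, in the plane, a disc of radius $\rho\ge Cr$ centered on the middle line of the layer contains between $c\rho r$ and $C\rho r$ of its nodes.

A *scanning detector* with $k\ge1$ passes and $S\ge1$ bits has a state in $\{0,1\}^S$, with a fixed initial value. At step $t$ of the first pass it selects a node $x_t$ as a function of $t$ and its state. For all data, $x_1,\dots,x_N$ must be a permutation of $V$. Later passes visit the same sequence of nodes.

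After each step, the new state is an arbitrary measurable function of the pass number, $t$, $x_t$, $u(x_t)$ and the old state. The decision is a function of the final state. All these rules may be chosen at random, independently of the data, at no cost in memory. The order is called *raster* if it is fixed and the last coordinate $x_t^{(p)}$ is nondecreasing in $t$.

## 3. THIN LINE DETECTION ALGORITHMS

The first algorithm combines two ingredients of [13]: the splitting into equal halves used there for edges, and the functional used there for thin lines.

*Step 1.* Find the set $V^+$ of the $N/2$ nodes with the largest values, and form $B(V^+):=\sum_{x\in V^+}xx^{\mathsf T}$.

*Step 2.* Report a line if $\lambda_{\min}(B(V^+))$ is below a threshold.

Suppose $D\le1$. With probability $1-O(1/R)$ all values lie in $[-R,R]$ and differ pairwise by more than $R^{-2p-1}$. A level separating the two groups is then found by bisection, with $O(L)$ passes and $O(L)$ bits. One more pass gives the matrix, so $kS=O(L^2)$ in any fixed order. The same holds for any other size of the selected group, including the size used in [13].

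The other two algorithms use a family of $T$ subsets of $V$, called templates. Let $n_*$ be the largest size of a template.

*Step 1′.* For each template accumulate the sum of $\operatorname{sign}u(x)$ over its nodes. Its counter is occupied from the first of these nodes to the last.

*Step 2′.* Report a line if some completed sum exceeds $A_0:=\sqrt{2n_*\log(TR)}$.

Below, an $\varepsilon$-net is a maximal $\varepsilon$-separated subset, and (2.1) is assumed.

*Wide templates.* Put $w:=R/(\nu L^2)\ge d$. Take the sets $\{x\in V:|\langle x,\theta'\rangle-\tau'|\le3w\}$, where $\theta'$ runs over a $(w/R)$-net of the sphere and $\tau'$ over a $w$-net of the admissible offsets. The reading order is arbitrary.

*Short templates ($q=2$).* First consider Variant B with $p=2$, and write $y(x):=x$. Put $\rho:=\nu dL^2$ and $m:=\lfloor R/(4\rho)\rfloor$, and suppose that $m\ge100$. For $1\le i\le m$ let $R_i:=R/2+(2i-1)\rho$, and let $\vartheta_i$ be the unit vector at angle $2\pi i/m$. The $i$-th group of templates consists of the sets
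$$\{x:\ |y(x)-z|<\rho,\ \ |\langle y(x)-z,\vartheta'\rangle|\le2002\,d\}. \tag{3.1}$$
Here $z$ runs over a $d$-net of $\{|z|=R_i,\ |\langle z,\vartheta_i\rangle|\le R/4\}$, and $\vartheta'$ runs over a $(d/\rho)$-net of the unit vectors with $|\vartheta'-\vartheta_i|\le\pi/m$.

The groups lie in the disjoint annuli $\big||y|-R_i\big|<\rho$. Read these annuli one after another, the $i$-th in increasing order of $\langle y,\vartheta_i\rangle$. Read all remaining nodes at the end.

In Variant A with $p=3$, do the same successively for the three disjoint sets
$$V_l:=\{x\in V:\ 20^{-l}R\le x^{(l)}\le2\cdot20^{-l}R,\ |x'|\le8x^{(l)}\},\qquad l=1,2,3.$$
Here $x'$ denotes the two coordinates other than $x^{(l)}$, and $y(x):=Rx'/(8x^{(l)})$ on $V_l$.

## 4. JUSTIFICATION OF THE ALGORITHMS

**Theorem 1.** *a) If $D\le1$, then Steps 1 and 2 with a suitable threshold have false alarm and miss probabilities at most $C\sqrt\nu$.*

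*b) Assume (2.1). For every $k$ and every fixed order there is a scanning detector with $S\le L^C(1+\nu^q/k)$ whose false alarm and miss probabilities are at most $1/R$.*

*c) Assume (2.1) and $q=2$. For a suitable fixed order the same holds with $S\le L^C\big(1+\nu^4d^2/(R^2k)\big)$.*

*Proof.* a) Choose $u_0$ so that $V':=\{x:u(x)>u_0\}$ has expected size $N/2$. Then $0\le u_0\le D$. One of the sets $V'$, $V^+$ contains the other, so their symmetric difference has expected size at most $\sqrt N$. The matrix $B(V')$ is a sum of independent terms. If $\bar B$ is its mean, it follows that
$$E\|B(V^+)-\bar B\|\le CR^{2+p/2}. \tag{4.1}$$

By symmetry $B(V)=\lambda_0\,\mathrm{Id}$, where $\lambda_0/N\sim R^2/(p+2)$. Under $P_0$ one has $\bar B=\frac12\lambda_0\,\mathrm{Id}$. Under $P_H$,
$$P_H\{x\in V'\}=\tfrac12+\gamma\big(\mathbf 1_U(x)-|U|/N\big),\qquad \gamma:=\Phi(D-u_0)-\Phi(-u_0)\ge D/5,$$
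where $\Phi$ is the normal distribution function. Since $|\langle x,\theta\rangle|\le R/(2p)$ on $U$,
$$\langle\bar B\theta,\theta\rangle\le\tfrac12\lambda_0-cDdR^{p+1}=\tfrac12\lambda_0-c\nu^{-1/2}R^{2+p/2}.$$
Place the threshold in the middle of this gap, and apply Markov's inequality to (4.1).

Two observations serve for both b) and c). First, Hoeffding's inequality bounds the false alarm probability of Step 2′ by $1/R$. Under $P_H$ the mean of $\operatorname{sign}u(x)$ is at least $D/2$ on $U$ and zero elsewhere. Since $T\le R^C$, the miss probability is also at most $1/R$, provided some template contains $n_U$ nodes of $U$ with
$$D^2n_U^2/n_*\ge cL^2. \tag{4.2}$$

Second, if at most $n$ counters are occupied at any time, the templates can be assigned in advance to $n$ registers. Dividing the registers among the passes gives $S\le CL\lceil n/k\rceil$.

b) Some wide template contains $U$, and $n_*\le CwR^{p-1}$. The left side of (4.2) is thus at least $cR/(\nu w)=cL^2$. The number of templates is at most $C(R/w)^q=C(\nu L^2)^q$.

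c) If $m<100$, then $\nu^2\le CL^4\nu^4d^2/R^2$, and b) applies. Let $m\ge100$.

For $p=3$ choose $l$ with $|\theta^{(l)}|\le1/\sqrt3$ and work in $V_l$. This set meets between $cR$ and $R$ grid planes $x^{(l)}=\text{const}$. On each of them $y$ is a dilation with ratio between $1$ and $1000$, and $U$ is a strip of half-width between $d$ and $2d$. The middle lines of these strips have a common image under $y$.

For both $p=2$ and $p=3$ we obtain a line $\langle y,\vartheta\rangle=\tau'$, with $|\tau'|\le R/8$, such that the images of the nodes of $U$ lie within $2000d$ of it. Also $n_*\le C\rho dR^{p-2}$.

Choose $i$ with $|\vartheta-\vartheta_i|\le\pi/m$. The line meets the circle $|z|=R_i$ at a point $z^*$, and $|\langle z^*,\vartheta_i\rangle|\le R/4$. At least $c\rho dR^{p-2}$ nodes of $U$ satisfy $|y-z^*|\le\rho/2$. They all belong to the template (3.1) with $|z-z^*|\le d$ and $|\vartheta'-\vartheta|\le d/\rho$. Since $D^2\rho dR^{p-2}=L^2$, this proves (4.2).

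On a template of the $i$-th group,
$$|\langle y-z,\vartheta_i\rangle|\le w':=2002d+\pi\rho/m.$$
The function $\langle z,\vartheta_i\rangle$ changes at a rate of at least $1/2$ along each of the two arcs carrying the centers. So at most $Cw'/d$ centers are in use at any time, and each has at most $Cw'/d$ directions. Therefore
$$n\le C(w'/d)^2\le C\big(1+L^8\nu^4d^2/R^2\big).\qquad\square$$

## 5. A GENERAL LOWER BOUND

In this section $V$ is any set of $N$ nodes, the constants are absolute, and the detector has nonrandom rules. The signal is a bounded measurable function of a random parameter $H$. We write $\operatorname{Av}$ for the average over $H$, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^V$. Let $\Delta(H)$ be the total variation distance between the laws of the final state under $P_H$ and $P_0$.

Suppose that the signal is split into bounded measurable components,
$$s=(J+1)^{-1/2}(s_0+\dots+s_J),\qquad J\ge1,$$
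and that
$$\operatorname{Av}\langle s_j,z\rangle^2\le\beta_j\|z\|^2\qquad(z\in\mathbb R^V,\ 0\le j<J). \tag{5.1}$$

Let $\mathcal I_0,\dots,\mathcal I_{J-1}$ be partitions of $\{1,\dots,N\}$ into intervals, each refining the next. Intervals from different partitions are regarded as distinct. Put
$$A_I:=\{x_t:t\in I\},\qquad v_j(A):=\sum_{x\in A}s_j(x)^2.$$
Set $\delta:=1/(10J)$, fix $0<v_*\le\delta/4$, and put $\eta:=\exp(-\delta^2/(4v_*))$. For $I\in\mathcal I_j$ define
$$\gamma_I:=E_0\big[v_j(A_I)/v_*\,;\ v_j(A_I)>v_*\big].$$

**Theorem 2.** *Every scanning detector with nonrandom rules satisfies*
$$\operatorname{Av}\Delta\le C\Big\{J\sum_{j<J}\sum_{I\in\mathcal I_j}\big(kS\beta_j+\operatorname{Av}\gamma_I+\eta\big)\Big\}^{1/2}+\frac12\operatorname{Av}\|s_J\|. \tag{5.2}$$

The proof rests on Lemmas 1–3. Let $\omega_t$ be the $k$-tuple of states after step $t$ of the $k$ passes, with $\omega_0$ the tuple of states in which the passes begin.

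**Lemma 1.** *The set $\{x_1,\dots,x_t\}$ is determined by $t$ and $\omega_t$.*

*Let $t_0<\dots<t_m$, and fix jointly attainable values $w_0,\dots,w_m$ of $\omega_{t_0},\dots,\omega_{t_m}$. Let $A_i$ be the set read during $(t_{i-1},t_i]$, and let $A_0$ be the rest of $V$. Then*
$$\{\omega_{t_0}=w_0,\dots,\omega_{t_m}=w_m\}=\mathcal E_0\cap\mathcal E_1\cap\dots\cap\mathcal E_m,$$
*where $\mathcal E_i$ depends only on the data in $A_i$. For $i\ge1$ the event $\mathcal E_i$ is determined by $t_{i-1},t_i,w_{i-1},w_i$.*

*Proof.* Suppose that two data sets give the same state after step $t$ of the first pass, with different sets $A$, $A'$ of visited nodes. Replace both data sets by zero outside $A\cup A'$. The first $t$ steps do not change. Afterwards the two runs coincide until a node of $A\cup A'$ is requested. This must happen, since fewer than $N-t$ nodes lie outside $A\cup A'$. One of the runs then visits a node twice, which is a contradiction.

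For $i\ge1$ let $\mathcal E_i$ be the event that the steps in $(t_{i-1},t_i]$, started from the $k$ states $w_{i-1}$, read exactly $A_i$ and end in the states $w_i$. The first component selects the nodes in this simulation.

Let $\mathcal E_0$ be the event that the remaining steps read only nodes of $A_0$, lead from the initial state to the first component of $w_0$, and lead from the $l$-th component of $w_m$ to the $(l+1)$-st component of $w_0$ for each $l<k$. The identity follows by induction along the run. $\square$

Put $\chi(\ell):=\max(-\delta,\min(\ell,\delta))$.

**Lemma 2.** *Let random variables $\ell$ and $v\ge0$ satisfy $E\exp\big(y\ell-y(y-1)v/2\big)=1$ for all real $y$. Then*
$$E\big(|\ell|-\delta\max(1,v/v_*)\big)_+\le2\eta.$$
*If $v\le v_*$ almost surely, then also $E|e^\ell-e^{\chi(\ell)}|\le4\eta$.*

*Proof.* Let $\lambda:=\delta/(2v_*)\ge2$. Taking $y=\pm\lambda$ gives $E\exp(\lambda|\ell|-\lambda^2v)\le2$. For $z:=|\ell|-\delta\max(1,v/v_*)$ one has
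$$\lambda z\le\lambda|\ell|-\lambda^2v-\lambda^2v_*,$$
so $Ee^{\lambda z}\le2\eta$. The first claim follows from $z_+\le e^{\lambda z}$.

If $v\le v_*$, then $|e^\ell-e^{\chi(\ell)}|$ vanishes for $z\le0$ and is at most $e^{\delta+z}\le2e^{\lambda z}$ for $z>0$. $\square$

We now give each component its own noise. Write
$$u=(J+1)^{-1/2}(\xi_0+\dots+\xi_J),$$
where all the $\xi_j(x)$ are independent normal variables with variance one. Their means are $s_j(x)$ under $P_H$ and zero under $P_0$. The law of $u$ is unchanged.

The node $x_t$ is determined by the values at earlier nodes and has not been read before. Successive conditioning therefore gives
$$E_0\exp\sum_{i,t}\big(c_{it}\xi_i(x_t)-c_{it}^2/2\big)=1 \tag{5.3}$$
for any bounded coefficients $c_{it}$ determined by the values at $x_1,\dots,x_{t-1}$.

For $A\subset V$ define
$$\ell_j(A):=\sum_{x\in A}s_j(x)\xi_j(x)-\tfrac12v_j(A),\qquad
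X_j(A):=\begin{cases}e^{\chi(\ell_j(A))},&v_j(A)\le v_*,\\ 1,&v_j(A)>v_*.\end{cases}$$
For $I=(t',t'']\in\mathcal I_j$ let $\mathcal F_I$ be the $\sigma$-field generated by $\omega_{t'},\omega_{t''}$ and the fields $\xi_{j+1},\dots,\xi_J$. Put $a_I:=E_0(X_j(A_I)\mid\mathcal F_I)$.

**Lemma 3.** $\operatorname{Av}E_0(a_I-1)^2\le C(kS\beta_j+\eta)$.

*Proof.* Condition on $\xi_{j+1},\dots,\xi_J$; the field $\xi_j$ remains standard normal. Fix a value of $(\omega_{t'},\omega_{t''})$. Let $\mathcal E$ be the event that this value is taken, and let $\pi_{\mathcal E}>0$ be its conditional probability. By Lemma 1, $A_I$ equals a fixed set $A$ on $\mathcal E$. None of these objects depends on $H$.

Take a function $h(H)$ with $\operatorname{Av}h^2\le1$, and put $f(\xi_j):=\operatorname{Av}\big(hX_j(A)\big)$. By (5.1),
$$|f(\xi)-f(\xi')|\le2\operatorname{Av}\big|h\,\langle s_j,(\xi-\xi')\mathbf 1_A\rangle\big|\le2\sqrt{\beta_j}\,\|\xi-\xi'\|.$$
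A function $f$ of a standard normal vector with Lipschitz constant $\kappa$ satisfies $Ee^{y(f-Ef)}\le e^{y^2\kappa^2/2}$ for all real $y$ [3, Theorem 5.5]. Applying Jensen's inequality on $\mathcal E$ and optimizing in $y$, we get
$$E_0(f\mid\mathcal E)-E_0f\le\sqrt{8\beta_j\log(1/\pi_{\mathcal E})}.$$
Taking the supremum over $h$ shows that, on $\mathcal E$,
$$\operatorname{Av}\big(a_I-E_0X_j(A)\big)^2\le8\beta_j\log(1/\pi_{\mathcal E}).$$
For the fixed set $A$, Lemma 2 gives $|E_0X_j(A)-1|\le4\eta$. Finally, the mean of $\log(1/\pi_{\mathcal E})$ is the entropy of a variable with at most $2^{2kS}$ values. $\square$

*Proof of Theorem 2.* Fix $H$. For $I\in\mathcal I_j$ put
$$W_I:=\exp\sum_{i\le j}\ell_i(A_I),\qquad g_I:=E_0(W_I\mid\mathcal F_I),\qquad K_I:=-E_0\log g_I.$$
By (5.3), $E_0g_I=1$. Jensen's inequality gives $0\le K_I<\infty$. We shall bound $K_I$ by the corresponding quantities one level lower.

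Let $I_1,\dots,I_m\in\mathcal I_{j-1}$ be the intervals that make up $I$. Put $W':=\prod_iW_{I_i}$ and $G:=\prod_ig_{I_i}$; for $j=0$ both products equal $1$. Let $\mathcal G$ be generated by $\xi_j,\dots,\xi_J$ and the states $\omega_t$ at the endpoints of $I$ and of all the $I_i$.

Given $\xi_j,\dots,\xi_J$, the data in disjoint sets are independent. By Lemma 1, fixing also the states at the endpoints conditions each block separately on its event $\mathcal E_i$. The same lemma with $m=1$ identifies the resulting conditional mean of $W_{I_i}$ as $g_{I_i}$. Therefore
$$E_0(W'\mid\mathcal G)=G. \tag{5.4}$$

Let $F(g):=g-1-\log g$, a nonnegative convex function. By (5.3) and (5.4), $E_0G=1$. Hence
$$K':=E_0F(G)=\sum_iK_{I_i}.$$

Write $\ell,v,X$ for $\ell_j(A_I),v_j(A_I),X_j(A_I)$. These variables are $\mathcal G$-measurable, so $g_I=E_0(e^\ell G\mid\mathcal F_I)$. Put $a:=a_I$ and $w:=X/a$. Then
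$$E_0(w\mid\mathcal F_I)=1,\qquad 0<w\le e^{2\delta},\qquad |a-1|\le2\delta.$$
Jensen's inequality with the weight $w$ gives
$$-\log g_I\le-E_0(w\log G\mid\mathcal F_I)-\log a+E_0\big(w\,|\ell-\log X|\ \big|\ \mathcal F_I\big). \tag{5.5}$$
By (5.3), Lemma 2 applies to $\ell,v$ under $P_0$. So the last term in (5.5) has mean at most $2(2\eta+\gamma_I)$.

Put $b:=E_0(wG\mid\mathcal F_I)$ and $Z:=E_0(wF(G)\mid\mathcal F_I)$. The first two terms on the right of (5.5) add up to
$$Z+F(a)+(a-1)(b-1)+(1-ab). \tag{5.6}$$
Here $E_0Z\le e^{2\delta}K'$, $F(a)\le(a-1)^2$, and $F(b)\le Z$ by convexity. For $|y|\le1/2$,
$$\sup_{g>0}\{y(g-1)-F(g)\}=-y-\log(1-y)\le y^2.$$
With $y=(a-1)/(4\delta)$ this yields
$$(a-1)(b-1)\le4\delta Z+(a-1)^2/(4\delta). \tag{5.7}$$

It remains to estimate the mean of $1-ab$. Let $Q$ be the probability measure with density $W'$ relative to $P_0$. By (5.4),
$$E_0(ab)=E_0(XG)=E_QX.$$
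Define $\ell^*,v^*$ like $\ell,v$, but keep only those steps $t\in I$ for which $\sum_{t'\in I,\,t'\le t}s_j(x_{t'})^2\le v_*$. This condition is decided before the value at $x_t$ is read. Since the exponent of $W'$ involves only the components $i<j$, formula (5.3) shows that Lemma 2 applies to $\ell^*,v^*$ under $Q$. In particular $E_Qe^{\ell^*}=1$.

We have $v^*\le v_*$ always, and $\ell^*=\ell$ when $v\le v_*$. Thus
$$1-E_QX\le4\eta+E_Q\big(e^{\chi(\ell^*)}-X\big)\le4\eta+2\delta\,Q\{v>v_*\}. \tag{5.8}$$
Since $G\le2F(G)+2$,
$$Q\{v>v_*\}=E_0[G;\,v>v_*]\le2K'+2\gamma_I. \tag{5.9}$$

Combining (5.5)–(5.9), we obtain
$$K_I\le(1+C\delta)\sum_iK_{I_i}+C\delta^{-1}E_0(a_I-1)^2+C\gamma_I+C\eta.$$
Iterate over the $J$ levels and use $(1+C\delta)^J\le C$. By Lemma 3, the average of $K:=\sum_{I\in\mathcal I_{J-1}}K_I$ is at most a constant times the expression in braces in (5.2).

Let $P_H'$ be the law under which $\xi_j$ has mean $s_j$ for $j<J$ and $\xi_J$ has mean zero. Its density relative to $P_0$ is $\prod_{I\in\mathcal I_{J-1}}W_I$. Consider the $\sigma$-field generated by $\xi_J$ and the states at all endpoints of $\mathcal I_{J-1}$; it determines the final state. As in (5.4), the density on this $\sigma$-field is $\prod_{I\in\mathcal I_{J-1}}g_I$. The relative entropy of $P_0$ with respect to $P_H'$ on it therefore equals $K$.

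Pinsker's inequality, applied to this pair and to the pair $P_H',P_H$, gives
$$\Delta(H)\le\sqrt{K/2}+\|s_J\|/2.$$
Averaging over $H$ completes the proof. $\square$

## 6. OPTIMALITY OF THE ALGORITHMS

We return to thin lines. Put
$$M_*:=\nu^q\quad\text{if }q\ge3,\qquad M_*:=\max(1,\nu^4d^2/R^2)\quad\text{if }q=2.$$

**Theorem 3.** *There is a constant $C_0=C_0(p)$ with the following property. Assume (2.1), and let a scanning detector satisfy one of the conditions:*

*a) $kS\le M_*L^{-C_0}$;*

*b) $q=2$, the order is raster, and $kS\le\nu^2L^{-C_0}$.*

*Then for some admissible line the sum of the false alarm and miss probabilities is at least $1-CL^{-1/2}$.*

We use two lemmas, proved in the Appendix. In both, $\theta$ is uniform on the sphere, $\tau$ is independent and uniform on its admissible range, and $r\ge1$. The first will bound $\beta_j$. The second says that no set of nodes has large intersections with many layers; it is what allows an arbitrary reading order.

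**Lemma 4.** *Let $\phi$ vanish outside $[-r,r]$, with $|\phi|\le1/r$ and $\int t^i\phi(t)\,dt=0$ for $0\le i\le p$. Then for all $z\in\mathbb R^V$,*
$$\operatorname{Av}\Big(\sum_{x\in V}z(x)\phi(\langle x,\theta\rangle-\tau)\Big)^2\le CL\,r^{q-1}R^{p-1-q}\|z\|^2.$$

**Lemma 5.** *For every $A\subset V$,*
$$\operatorname{Av}\big|\{x\in A:|\langle x,\theta\rangle-\tau|\le r\}\big|^{q+1}\le Cr^{q+1}R^{p-1-q}|A|^q.$$

*Proof of Theorem 3.* It suffices to prove
$$\operatorname{Av}\Delta\le CL^{-1/2} \tag{6.1}$$
for nonrandom rules, with a distribution of $H$ that does not depend on them. Random rules are then handled by averaging.

Put $r_j:=2^{j+2}d$, and let $J$ be the least index with $r_J\ge L^2R/\nu$. By (2.1), $1\le J\le CL$.

Choose a bounded function $\kappa$, supported in $[-1,1]$, with $\int\kappa=1$ and $\int t^i\kappa(t)\,dt=0$ for $1\le i\le p$. A suitable polynomial of degree at most $p$ on this interval will do. Let
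$$h_0:=d^{-1}\mathbf 1_{[-d,d]},\qquad h_j:=h_0*\frac{\kappa(\,\cdot\,/(2^jd))}{2^jd}\quad(j\ge1).$$
Put $\phi_j:=h_j-h_{j+1}$ for $j<J$, and $\phi_J:=h_J$. Then $\sum\phi_j=h_0$, the function $\phi_j$ vanishes outside $[-r_j,r_j]$, and $|\phi_j|\le C/r_j$. For $j<J$ its moments up to order $p$ vanish.

We apply Theorem 2 with
$$s_j(x):=\sqrt{J+1}\,Dd\,\phi_j(\langle x,\theta\rangle-\tau),\qquad v_*:=L^{-4}.$$
Then $\eta\le e^{-cL^2}$, so the terms $\eta$ contribute at most $J^2N\eta\le1/R$ to the braces in (5.2). Since $D^2d^2=R^{2-p}/\nu$, the last component satisfies
$$\|s_J\|^2\le CLR/(\nu r_J)\le C/L.$$

Fix $j<J$. Write $M:=kS$ and $y:=r_j/R$, so that
$$d/R\le y\le L^2/\nu. \tag{6.2}$$
Lemma 4 allows us to take
$$\beta_j=CL^2y^{q-1}/\nu. \tag{6.3}$$

a) Put $\alpha:=M^{1/q}\nu y^2$. Then $\alpha R^p=4^j\cdot16M^{1/q}/D^2$. Let $\mathcal I_j$ consist of consecutive intervals of length $4^j\lceil16M^{1/q}/D^2\rceil$, the last one possibly shorter. These partitions are nested. Each interval has length at most $2\alpha R^p$, and $|\mathcal I_j|\le1+C/\alpha$.

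Under $P_0$ the set $A_I$ does not depend on $H$. Apply Lemma 5 to each of its realizations:
$$\operatorname{Av}\gamma_I\le\frac{E_0\operatorname{Av}v_j(A_I)^{q+1}}{v_*^{q+1}}
\le L^C\Big(\frac{D^2d^2}{r_j}\Big)^{q+1}R^{p-1-q}(\alpha R^p)^q
=\frac{L^C\alpha^q}{(\nu y)^{q+1}}=\frac{L^CMy^{q-1}}{\nu}.$$
Together with (6.3), this gives
$$\sum_{I\in\mathcal I_j}(M\beta_j+\operatorname{Av}\gamma_I)\le L^C\Big(\frac{My^{q-1}}{\nu}+\frac{M^{1-1/q}y^{q-3}}{\nu^2}\Big). \tag{6.4}$$

The exponent $q-3$ separates the two cases. If $q\ge3$, use the upper bound from (6.2) in both terms. If $q=2$, use the upper bound in the first term and the lower bound in the second; condition a) then forces $M_*=\nu^4d^2/R^2\le\nu^2$. In either case (6.4) is at most
$$L^C\big(M/M_*+(M/M_*)^{1-1/q}\big).$$
For large $C_0$ this does not exceed $L^{-3}$, and (5.2) gives (6.1).

b) Condition the distribution of $H$ on $|\theta^{(p)}|\le1/2$. This changes only the constant in (6.3). For $C_0\ge12$, condition b) implies $\nu\ge L^6$.

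Let each interval of $\mathcal I_j$ cover $2^j\lfloor\nu d/L^6\rfloor$ consecutive slices $x^{(p)}=\text{const}$, the last one possibly fewer. Each slice contains at most $Cr_jR^{p-2}$ nodes of the support of $s_j$. Hence
$$v_j(A_I)\le C\,\frac{\nu r_j}{L^6}\cdot\frac{L}{\nu r_j}\le v_*,$$
and $\gamma_I=0$. Moreover $|\mathcal I_j|\le1+CL^6/(\nu y)$. By (6.2) and (6.3),
$$\sum_{I\in\mathcal I_j}M\beta_j\le L^CM/\nu^2.$$
For large $C_0$ we again obtain (6.1). $\square$

## 7. CONCLUDING REMARKS

Estimate (6.1) concerns the whole final state. Under the conditions of Theorem 3, an estimate of the orientation therefore falls within a given angle of $\pm\theta$ with average probability at most $CL^{-1/2}$ above that of the best blind guess.

The requirement that all passes use one order cannot be dropped. In Variant B one could devote a pass to each direction $\theta'$ of the wide templates, reading the nodes in increasing order of $\langle x,\theta'\rangle$. A bounded number of counters then suffices, and $kS\le L^C\nu^{p-1}$.

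We have not determined the exact powers of $\log R$, and Variant A in the plane ($q=1$) is not covered.

## APPENDIX

*Proof of Lemma 4.* Let $\zeta$ be a coordinate of a uniform point on $S^{n-1}$, where $2\le n\le p$. For $|a|\le2r$ and $b\ge0$,
$$|E\phi(a+b\zeta)|\le Cr^{-1}(1+b/r)^{-p-2}. \tag{A.1}$$
This is clear for $b\le6r$. For $b>6r$ the mean equals $b^{-1}\int\phi(t)f((t-a)/b)\,dt$, where the density $f$ of $\zeta$ is smooth on $[-1/2,1/2]$. Subtracting the Taylor polynomial of degree $p$ from $f$ leaves the integral unchanged and gives (A.1).

We also use the fact that the norm of a symmetric matrix is at most its largest absolute row sum.

In Variant B, extend the integration in $\tau$ to the whole line. The average is then at most $C/R$ times the quadratic form with kernel
$$\mathcal K(x,x')=\int\phi(a)\,E\phi(a+\langle x'-x,\theta\rangle)\,da.$$
By (A.1), $|\mathcal K(x,x')|\le Cr^{-1}(1+|x-x'|/r)^{-p-2}$. The absolute row sums are at most $Cr^{p-1}$, as required.

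In Variant A the kernel is $\mathcal K(x,x')=E\big[\phi(\langle x,\theta\rangle)\phi(\langle x',\theta\rangle)\big]$. Split $V$ into the ball $|x|\le2r$ and the shells $2^ir<|x|\le2^{i+1}r$, $i\ge1$. There are at most $CL$ parts. By the Cauchy–Schwarz inequality it suffices to bound the absolute row sums within each part by $Cr^{p-2}$. In the ball this follows from $|\mathcal K|\le r^{-2}$.

Let $x,x'$ lie in one shell, and let $\varrho$ be the distance from $x'$ to the line $\mathbb Rx$. The variable $t=\langle x,\theta\rangle$ has density at most $C/|x|$ on $[-r,r]$. Given such a $t$, the variable $\langle x',\theta\rangle$ has the form $a+b\zeta$ with $n=p-1$, where
$$|a|=\frac{|t\langle x,x'\rangle|}{|x|^2}\le2r,\qquad b=\varrho\sqrt{1-t^2/|x|^2}\ge\varrho/2.$$
So (A.1) gives
$$|\mathcal K(x,x')|\le C(r|x|)^{-1}(1+\varrho/r)^{-p-2}.$$
For each $l\ge0$ the shell has at most $C|x|(2^lr)^{p-1}$ nodes with $\varrho\le2^lr$. Summing over $l$ gives $Cr^{p-2}$. $\square$

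*Proof of Lemma 5.* For a bounded Borel set $\Omega\subset\mathbb R^p$, let $\mathcal R_\Omega(\theta,t)$ be the $(p-1)$-dimensional volume of $\Omega\cap\{\langle x,\theta\rangle=t\}$. We use two known inequalities:
$$\int_{S^{p-1}}\int_{\mathbb R}\mathcal R_\Omega(\theta,t)^{p+1}\,dt\,d\theta\le C\operatorname{Vol}(\Omega)^p, \tag{A.2}$$
$$\int_{S^{p-1}}\mathcal R_\Omega(\theta,0)^p\,d\theta\le C\operatorname{Vol}(\Omega)^{p-1}. \tag{A.3}$$
The first is the $L^{(p+1)/p}\to L^{p+1}$ bound for the Radon transform [14], applied to an indicator. The second is Busemann's intersection inequality [5], in its form for bounded Borel sets [9].

Let $\Omega$ be the union of the unit cubes centered at the nodes of $A$, and put $r':=r+\sqrt p/2$. Then $\operatorname{Vol}(\Omega)=|A|$, and the number of nodes in question is at most
$$\int_{\tau-r'}^{\tau+r'}\mathcal R_\Omega(\theta,t)\,dt. \tag{A.4}$$
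In Variant B the density of $\tau$ is at most $C/R$. Hölder's inequality and (A.2) give the bound $Cr^{p+1}|A|^p/R$.

In Variant A let $z$ be uniform in the ball of radius $2r'$ about the origin. The density of $\langle z,\theta\rangle$ is at least $c/r$ on $[-r',r']$. Hence (A.4) is at most $Cr\,E_z\mathcal R_{\Omega-z}(\theta,0)$. Jensen's inequality and (A.3) give the bound $Cr^p|A|^{p-1}$. $\square$
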